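# The Cost of Continuous Time in Stabilized Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous-time Fourier neural operator (CTFNO) modulates its weights by a time embedding and bounds their norms for stability. It is known to be universal, but universality does not say what either device gains or costs. We determine both for the transport equation on the unit ball of $H^s$. With depth $L$, width $w$, $c$ time channels, spatially constant biases and arbitrarily many Fourier modes, the best error of a stabilized CTFNO is of order $(c^Lw^{L-1})^{-s}$. Concatenating time to the features is the case $c=1$. Without stabilization the best relative error is of order $(cw)^{-Ls}$, so stability costs exactly the width of one layer. Space-dependent biases leave the rate under spectral bounds unchanged at depths one and two. At depth three they remove the obstruction, and four channels with bounded, time-independent weights reach any accuracy.

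## 1 Introduction

A surrogate for an evolution equation is most useful when it can be queried at any time. Park et al. (2023) obtained such a surrogate from the Fourier neural operator (FNO; Li et al., 2021) by letting a $c$-dimensional time embedding modulate the weights. They proved universality and showed that bounded weights give stability. In an ablation study, they found that modulation is much more accurate than concatenating time to the features.

These results leave the design choices unmeasured. The universality theorem restricts neither the size of the network nor its weights, so it cannot distinguish one way of supplying time from another. It is therefore natural to ask: *how many feature channels is a time channel worth, and how does stabilization change the answer?*

In this work, we answer this question for $u_t+u_x=0$. At a single time, one Fourier layer with two channels solves this equation to any accuracy. All further width and depth is thus a cost of continuous time. We prove matching upper and lower bounds at every depth, with no logarithmic gap, for both spectral and Gershgorin normalization. We then find the depth at which positional information defeats the lower bound. The same method gives a lower bound on the width of an ordinary norm-bounded, translation-equivariant FNO for Burgers' equation.

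## 2 Background

**Continuous-time FNO.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry the normalized measure, and let $K(D)$ denote the Fourier multiplier with symbol $K(\xi)$. All network and target symbols satisfy $K(-\xi)=\overline{K(\xi)}$. The activation $\sigma$ is GELU, as in the experiments of Park et al.

**Definition 2.1 (CTFNO).** A CTFNO with depth $L$, width $w$ and $c$ time channels maps $t\in[0,T]$ and $a:\mathbb T\to\mathbb R$ to $\mathcal N_t(a)=Qv_L$, where $v_0=Pa$ and
$$
v_\ell=\sigma\big(K_\ell(t,D)v_{\ell-1}+\beta_\ell(t)+b_\ell(x)\big),
$$
$$
K_\ell(t,\xi)=W_\ell\operatorname{diag}(B_\ell\psi(t))+\big(\varphi(t)^\top A_\ell(\xi)\big)R_\ell(\xi).
$$
Here $P,Q^\top\in\mathbb R^w$, the matrices $W_\ell,B_\ell$ are real, $A_\ell(\xi)\in\mathbb C^c$, and $R_\ell(\xi)\in\mathbb C^{w\times w}$ vanishes for $|\xi|>k_{\max}$. The embeddings $\varphi,\psi:[0,T]\to\mathbb R^c$ and the biases $\beta_\ell,b_\ell$ are arbitrary continuous functions. The cutoff $k_{\max}$ is finite but unrestricted.

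We call the general network *positional*. It is *temporal* if all $b_\ell$ vanish, and *bias-free* if all $\beta_\ell$ vanish too.

The layers in the main text of Park et al. are bias-free, while their universality proof adds a bias that is a product of functions of $t$ and $x$. Our sum $\beta_\ell+b_\ell$ is what concatenated time and position codes produce. In particular, their three ablation baselines, without a coordinate input, are temporal networks with $c=1$ and constant embeddings.

**Stabilization.** Park et al. prove stability under a spectral norm bound. In practice they normalize row sums instead, following Gershgorin. We treat both.

**Definition 2.2 (Stabilized CTFNO).** Let $q\in\{2,\infty\}$. A CTFNO is *$M$-stabilized* if $P$, $Q$ and all $K_\ell(t,\xi)$ have $\ell^q\to\ell^q$ operator norm at most $M$. The biases are not constrained.

We include $P$ and $Q$ because rescaling them would otherwise undo the constraint. Bounding the two summands of $K_\ell$ separately changes none of our results.

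**Error.** Fix $s>0$, and let $\|a\|_s^2=\sum_\xi\max(1,|\xi|)^{2s}|\hat a(\xi)|^2$ and $S_ta=a(\cdot-t)$. Set
$$
\operatorname{err}(\mathcal N)=\sup_{t,\ \|a\|_s\le1}\|\mathcal N_t(a)-S_ta\|_{L^2},\qquad
\operatorname{rel}(\mathcal N)=\sup_{t,\ 0<\|a\|_s\le1}\frac{\|\mathcal N_t(a)-S_ta\|_{L^2}}{\|a\|_s}.
$$
Then $\operatorname{err}\le\operatorname{rel}$. Constants $C$, and those implicit in $\asymp$, $\lesssim$ and $\gtrsim$, depend only on $s,L,M,T$.

## 3 Approximation Rates in Continuous Time

### 3.1 Time Channels and Feature Channels

**Theorem 3.1 (Sharp rate).** *Let $q\in\{2,\infty\}$, $M\ge16$, $L\ge1$, $c\ge1$ and $w\ge2$. Among $M$-stabilized networks of this size,*
$$
\inf_{\text{temporal}}\operatorname{err}\asymp\big(c^Lw^{L-1}\big)^{-s},\qquad
\inf_{\text{bias-free}}\operatorname{err}\asymp c^{-Ls}.
$$
*The same holds for $\operatorname{rel}$. The lower bounds hold for every $M>0$.*

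Thus doubling $c$ is worth as much as multiplying $w$ by $2^{L/(L-1)}$, when $L\ge2$. Without biases, width does not improve the rate at all.

High frequencies have small amplitude in the unit ball of $H^s$, so a stabilized network acts on them almost linearly. Its linearization is a product in which $t$ and $\xi$ interact only through $c$ time functions and $w$ activation slopes per layer. Appendix A bounds the factorization norm of this product. For the upper bound, Appendix B writes $\xi$ in a mixed radix and applies $e^{-it\xi}$ one digit at a time. The main difficulty there is that bounded weights do not let us rescale a signal into the linear range of $\sigma$.

### 3.2 The Price of Stability

**Theorem 3.2 (No stabilization).** *Let $L\ge1$, $c\ge1$ and $w\ge2$. Among all temporal networks of this size,*
$$\inf\operatorname{rel}\asymp(cw)^{-Ls}.$$

The factor $w$ lost in Theorem 3.1 belongs to the last layer. A Fourier weight of bounded norm can read a different channel at each frequency. The projection $Q$ must read the same combination of channels at all frequencies.

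### 3.3 Positional Biases

Transport commutes with translations, so information about position might seem useless. It is useless only up to depth two.

**Theorem 3.3 (Threshold at depth three).**

*(a) Let $q=2$, $M\ge16$, $L\in\{1,2\}$, $c\ge1$ and $w\ge2$. Among $M$-stabilized positional networks, $\inf\operatorname{err}\asymp(c^Lw^{L-1})^{-s}$.*

*(b) Let $\hat G(t,\xi)$ be any symbol that is continuous in $t$ and satisfies $|\hat G|\le1$. For every $L\ge3$ and $\epsilon>0$, there is a positional network of depth $L$ and width $4$ such that*
$$\sup_{t,\ \|a\|_s\le1}\|\mathcal N_t(a)-\hat G(t,D)a\|_{L^2}\le\epsilon.$$
*Its weights do not depend on time, and it is $4$-stabilized for both values of $q$.*

Part (b) covers transport, heat and Airy flows. Time selects a square-wave carrier, which moves the input to a distant frequency band. There a fixed Fourier weight stores the propagator for that time, and the same carrier moves the result back. Part (a) is proved in Appendix A and part (b) in Appendix C.

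## 4 Applications

**Where to assign time.** The Fourier tables $R_\ell$ and $A_\ell$ store $L(k_{\max}+1)(w^2+c)$ entries, zeros included. Call this number the *size*.

**Corollary 4.1.** *Let $L\ge2$, $M\ge16$ and $N=\epsilon^{-1/s}$. As $\epsilon\to0$, the least size of an $M$-stabilized temporal network with $\operatorname{err}\le\epsilon$ is of order*
$$
N^{\frac{3L+1}{3L-1}}\quad\text{with weight modulation},\qquad
N^{\frac{L+1}{L-1}}\quad\text{with concatenation }(c=1).
$$

At depth two, which Park et al. use for PDEs, the two orders are $N^{7/5}$ and $N^3$.

**Burgers' equation.** For $u_t+uu_x=\nu u_{xx}$, the mean of the initial condition translates the solution. It therefore plays the role of time, and no time embedding sees it. Let $\mathcal B_T$ be the solution map at time $T$.

**Proposition 4.2.** *Let $s\ge1$. There is $c_0=c_0(s,L,M,T)>0$ such that, whenever $\nu>0$ and $w^{L-1}\le c_0\nu^{-1/2}$, every $M$-stabilized temporal network satisfies*
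$$\sup_{\|a\|_s\le1}\|\mathcal N_T(a)-\mathcal B_T(a)\|_{L^2}\ge c_0\,w^{-(L-1)s},$$
*whatever the values of $c$ and $k_{\max}$.*

Both statements are proved in Appendix D.

## 5 Related Work

**Approximation by neural operators.** Universality of FNOs is due to Kovachki et al. (2021). They and Chandramoorthy et al. (2026) obtain upper bounds by emulating spectral schemes. Lanthaler et al. (2023) show that, at a fixed time and for box-shaped data, FNOs escape the barrier that transport poses to linear reconstruction. Theorem 3.1 shows that a barrier returns when time varies and the data fill a Sobolev ball.

The closest lower bounds have other sources. Those of Lanthaler and Stuart (2023) concern worst-case operators in a smoothness class. Those of Schaeffer (2026) concern classes of governing laws, with weights depending continuously on the law. Shi et al. (2026) bound the error in terms of width when the lifting discards input channels. Our bounds concern one explicit operator with scalar input and allow unlimited modes. We know of no earlier matching rates in width, depth and embedding dimension for time-conditioned neural operators.

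**Conditioning and borrowed techniques.** Galanti and Wolf (2020) compare hypernetworks with concatenation over finite-dimensional smoothness classes. Xie and Rowley (2026) note that additive conditioning suffices for the universality of their operator, although multiplicative conditioning helps in practice.

Our path expansion follows the Yao–Kremer analysis of quantum protocols, in the factorization-norm form of Linial and Shraibman (2009). We combine it with the optimal designs of Kiefer and Wolfowitz (1960). The constructions adapt three classical ideas: shifting digit by digit, heterodyning, and representing a mixture by fine oscillations, as with Young measures.

## 6 Conclusion & Limitations

We determined how time channels, width, depth and stabilization combine when a CTFNO approximates transport, and the depth at which positional biases change the answer.

The results concern approximation in one dimension at fixed depth. They do not address training, and so do not explain the numerical values in the ablation of Park et al. We do not count the cost of computing the embeddings and biases. The lower bounds use the smoothness of GELU, and we have not proved them for ReLU. Theorem 3.2 covers only the relative error. Finally, Theorem 3.3(b) uses very many modes and large oscillating biases, so it is not a practical recipe.

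## References

- Chandramoorthy, N., Sanz-Alonso, D., Waniorek, N. (2026). From spectral methods to sample complexity bounds for Fourier neural operators. arXiv:2607.00320.
- Galanti, T., Wolf, L. (2020). On the modularity of hypernetworks. *NeurIPS*.
- Kiefer, J., Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
- Kovachki, N., Lanthaler, S., Mishra, S. (2021). On universal approximation and error bounds for Fourier neural operators. arXiv:2107.07562.
- Lanthaler, S., Molinaro, R., Hadorn, P., Mishra, S. (2023). Nonlinear reconstruction for operator learning of PDEs with discontinuities. *ICLR*; arXiv:2210.01074.
- Lanthaler, S., Stuart, A. M. (2023). The parametric complexity of operator learning. arXiv:2306.15924.
- Li, Z., et al. (2021). Fourier neural operator for parametric partial differential equations. *ICLR*.
- Linial, N., Shraibman, A. (2009). Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms* 34.
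- Park, Y., Choi, J., Yoon, C., Song, C., Kang, M. (2023). Learning PDE solution operator for continuous modeling of time-series. arXiv:2302.00854.
- Schaeffer, H. (2026). Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384.
- Shi, D., Thompson, L., Wang, Z., Gao, J., Hernández-Lobato, J. M. (2026). Don't worry about the future, live in the present: FNO is already a strong baseline for learning SPDEs. arXiv:2612.27907.
- Xie, X., Rowley, C. W. (2026). Inertial manifold neural operator for dissipative time-dependent partial differential equations. arXiv:2608.23546.

## A Lower Bounds

### A.1 Mathematical Notation

| Symbol | Description |
|---|---|
| $e_\xi$, $\mathbf e_j$ | the function $e^{i\xi x}$, and the $j$-th coordinate vector |
| $\Pi_I$ | projection onto the frequencies in $I$ |
| $\kappa$ | the Lipschitz constant of $\sigma$ |
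| $\Delta_\ell(t,x)$ | $\operatorname{diag}\sigma'(z_\ell)$, where $z_\ell$ is the preactivation of layer $\ell$ for the input $a=0$ |
| $J_t$ | the linearization $Q\Delta_LK_L(t,D)\cdots\Delta_1K_1(t,D)P$ |
| $m(t,\xi)$ | $\langle J_te_\xi,e_\xi\rangle$ |
| $C_T$ | $2\pi\lceil T/2\pi\rceil/T$ |

We use the following properties of GELU.

- $\sigma(0)=0$ and $\sigma(z)-\sigma(-z)=z$.
- All derivatives of positive order are bounded, and $\sigma''\in L^1(\mathbb R)$.
- $|\sigma(z)-z_+|\le1$, and $\sigma'$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$.
- On $[-\sqrt2,\sqrt2]$, $\sigma'$ is strictly increasing and its range contains $[0,1]$.

Consequently the function
$$X_F(z)=\sigma(z+F)-\sigma(z-F)-F\tag{1}$$
is $2\kappa$-Lipschitz and vanishes at $0$. Moreover $X_F(z)-z\operatorname{sgn}F\to0$ as $|F|\to\infty$, uniformly for bounded $z$.

We write $\gamma_2^2(\tilde m)\le\Gamma$ if $\tilde m(t,\xi)$ is the bilinear pairing of vectors $f(t)$ and $g(\xi)$ in some $L^2$ space, with $\sup_t\|f(t)\|^2\sup_\xi\|g(\xi)\|^2\le\Gamma$.

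A network is *admissible* if it is $M$-stabilized and either temporal, or positional with $q=2$ and $L\le2$. For a temporal network, $\Delta_\ell$ does not depend on $x$, so $J_t=m(t,D)$.

### A.2 Proof of the lower bounds

The first step is a linearization whose remainder does not depend on the size of the network.

**Lemma A.1.** *For an admissible network, $\xi\ge1$, $h\in\{\cos\xi x,\sin\xi x\}$ and $0<\delta\le1$,*
$$\|\mathcal N_t(\delta h)-\mathcal N_t(0)-\delta J_th\|_{L^1}\le C\delta^2 .$$

*Proof.* Suppose the network is temporal. Then $v_\ell(x)=V_\ell(\delta,\xi x)$, where $V_\ell(\delta,\theta)$ is smooth and $2\pi$-periodic in $\theta$. We claim that each partial derivative of $V_\ell$ of positive order is bounded in $\ell^q$ for $|\delta|\le1$, by a constant depending only on the order, $\ell$ and $M$.

This is clear for $\ell=0$. The multiplier acts on the $k$-th Fourier coefficient in $\theta$ by $K_\ell(t,k\xi)$. Hence, for smooth periodic $U$,
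$$\sup|K_\ell U|_q\le M\sum_k|\hat U(k)|_q\le M\big(\sup|U|_q+4\sup|\partial_\theta^2U|_q\big).$$
Differentiation removes the bias, so the claim passes from $V_{\ell-1}$ to the next preactivation. It passes through $\sigma$ by the chain rule, because the derivatives of $\sigma$ are bounded and entrywise products satisfy $|y\odot y'|_q\le|y|_\infty|y'|_q\le|y|_q|y'|_q$. Taylor's theorem in $\delta$ now gives the lemma.

Suppose instead that $q=2$ and $L\le2$. Let $v_\ell^0$ be the states for the input $0$, and put $y_\ell=K_\ell(t,D)(v_{\ell-1}-v^0_{\ell-1})$. Pointwise,
$$|v_\ell-v_\ell^0-\Delta_\ell y_\ell|_2\le C|y_\ell|_2^2,\qquad |y_1|_2\le M^2\delta .$$
This settles $L=1$. It also gives $\|y_2\|_{L^2}\le C\delta$ and $\|y_2-K_2\Delta_1y_1\|_{L^2}\le C\delta^2$. Integrating the pointwise bound for $\ell=2$ settles $L=2$. ∎

The second step bounds the factorization norm of the linearization.

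**Lemma A.2.** *For an admissible network, there is $\tilde m$ with $|m-\tilde m|\le1/4$ and $\gamma_2^2(\tilde m)\le Cc^Lw^{L-1}$. If the network is temporal, one can take $\tilde m=m$. If it is bias-free, then $\gamma_2^2(m)\le Cc^L$.*

*Proof.* The theorem of Kiefer and Wolfowitz (1960) states the following. For an $n$-dimensional space of continuous real functions on a compact set, there are a probability measure $\mu$ and an $L^2(\mu)$-orthonormal basis $\phi_1,\dots,\phi_n$ with $\sum_k\phi_k^2\le n$ everywhere.

Apply it to the span of the components of $\varphi$ and $\psi$, so that $n\le2c$. Write $K_\ell(t,\xi)=\sum_k\phi_k(t)K_{\ell k}(\xi)$. For vectors $y_k$ in any Hilbert space,
$$\sum_k\|y_k\|^2=\int\Big\|\sum_k\phi_k(t)y_k\Big\|^2d\mu(t).\tag{2}$$
For each $\xi$, define
$$\omega_i=\sum_k|(K_{1k}P)_i|^2,\qquad(\Omega_\ell)_{ij}=\sum_k|(K_{\ell k})_{ij}|^2 .$$
By (2), if $q=2$ then $\sum_i\omega_i\le M^4$ and the column sums of $\Omega_\ell$ are at most $M^2$. If $q=\infty$, then $\max_i\omega_i\le M^4$ and the row sums of $\Omega_\ell$ are at most $M^2$.

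*Temporal networks.* Factor $Q_i=Q_i'Q_i''$, with $Q_i''=1$ if $q=2$ and $|Q_i'|=|Q_i''|$ if $q=\infty$. Expanding the matrix product gives $m=\sum_{\mathbf i,\mathbf k}f_{\mathbf{ik}}(t)g_{\mathbf{ik}}(\xi)$, where
$$
f_{\mathbf{ik}}=Q'_{i_L}\prod_{\ell=1}^L(\Delta_\ell)_{i_\ell i_\ell}\phi_{k_\ell},\qquad
g_{\mathbf{ik}}=Q''_{i_L}(K_{1k_1}P)_{i_1}\prod_{\ell=2}^L(K_{\ell k_\ell})_{i_\ell i_{\ell-1}}.
$$
For both values of $q$,
$$
\|f\|^2\le\max(M,M^2)\,\kappa^{2L}(2c)^Lw^{L-1},
$$
$$
\|g\|^2=\sum_i|Q_i''|^2(\Omega_L\cdots\Omega_2\,\omega)_i\le\max(1,M)M^{2L+2}.
$$

*Bias-free networks.* Here $\Delta_\ell=\frac12I$. Take $f_{\mathbf k}=2^{-L}\prod_\ell\phi_{k_\ell}$ and $g_{\mathbf k}=QK_{Lk_L}\cdots K_{1k_1}P$. Then $\|f\|^2\le c^L$, and $L$ applications of (2) give $\|g\|^2\le M^{2L+4}$.

*Positional networks.* For $L=1$, the temporal argument applies with $\Delta_1$ replaced by its mean in $x$. For $L=2$,
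$$m(t,\xi)=\int Q\Delta_2(t,x)\,K_2(t,D+\xi)\big[\Delta_1(t,\cdot)K_1(t,\xi)P\big](x)\,dx.$$
The $j$-th diagonal entry of $\Delta_1(t,\cdot)$ lies on the curve $\beta\mapsto\sigma'(\beta+b_{1,j}(\cdot))$, $\beta\in\mathbb R$. By Fubini's theorem, this curve has length at most $\|\sigma''\|_{L^1(\mathbb R)}$ in $L^1(\mathbb T)$. Its elements are bounded by $\kappa$. It therefore contains an $\eta$-net $h_{j1},\dots,h_{jn_0}$ for the $L^2$ norm, with $n_0$ depending only on $\eta$.

Take $\eta=1/(4\kappa M^4)$, and define $\tilde m$ by replacing each entry with a nearest net point $h_{j\iota_j(t)}$. This changes $\Delta_1K_1P$ by at most $\eta M^2$ in $L^2$, so $|m-\tilde m|\le1/4$. Now $\tilde m$ is the pairing of the following families of elements of $L^2(\mathbb T;\mathbb C^w)$:
$$
f_{j\iota kk'}=\mathbf 1_{\iota=\iota_j(t)}\,\phi_k(t)\phi_{k'}(t)\,Q\Delta_2(t,\cdot),\qquad
g_{j\iota kk'}=(K_{1k}(\xi)P)_j\,K_{2k'}(D+\xi)[h_{j\iota}\mathbf e_j].
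$$
We have $\|f\|^2\le\kappa^2M^2(2c)^2w$, and (2) gives $\|g\|^2\le n_0\kappa^2M^6$. ∎

The third step shows that transport has no small factorization.

**Lemma A.3.** *Suppose that $\gamma_2^2(\tilde m)\le\Gamma$, or that the functions $\tilde m(\cdot,\xi)$, $\xi\ge1$, lie in a subspace of $C([0,T];\mathbb C)$ of dimension at most $\Gamma$. If $N\ge4C_T\Gamma$ is a positive integer, then $|\tilde m(t,\xi)-e^{-it\xi}|\ge1/2$ for some $t\in[0,T]$ and $1\le\xi\le N$.*

*Proof.* Covering $[0,T]$ by full periods gives
$$\frac1T\int_0^T\Big\|\sum_{\xi=1}^Ne^{it\xi}g(\xi)\Big\|^2dt\le C_T\sum_{\xi=1}^N\|g(\xi)\|^2.\tag{3}$$
In the first case, (3) and Cauchy–Schwarz give a time $t$ with
$$\Big|\frac1N\sum_{\xi=1}^Ne^{it\xi}\tilde m(t,\xi)\Big|^2\le\frac{C_T\Gamma}N\le\frac14 .$$
Some term $e^{it\xi}\tilde m(t,\xi)$ is then at distance at least $1/2$ from $1$.

In the second case, take an orthonormal basis $(u_j)$ of the subspace in $L^2(dt/T)$. The dual of (3) gives $\sum_{\xi=1}^N|\langle u_j,e^{-it\xi}\rangle|^2\le C_T$ for each $j$. So some $e^{-it\xi}$ has a projection of squared norm at most $1/4$. Its distance from the subspace exceeds $1/2$. ∎

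*Lower bounds in Theorems 3.1 and 3.3(a).* Let $\Gamma$ be the bound from Lemma A.2 and put $N=\lceil4C_T\Gamma\rceil$. Lemma A.3 gives $t$ and $\xi\le N$ with $|m(t,\xi)-e^{-it\xi}|\ge1/4$. For $0<\delta\le N^{-s}$, the inputs $0$, $\delta\cos\xi x$ and $\delta\sin\xi x$ lie in the unit ball of $H^s$. By Lemma A.1,
$$\frac14\le\|(J_t-S_t)e_\xi\|_{L^1}\le\frac{4\operatorname{err}(\mathcal N)}\delta+2C\delta .$$
Taking $\delta=\min(1,1/(16C))N^{-s}$ gives $\operatorname{err}(\mathcal N)\ge\delta/32$. ∎

*Lower bound in Theorem 3.2.* The expansion in Lemma A.2 puts every $m(\cdot,\xi)$ in the span of at most $(2cw)^L$ continuous functions $f_{\mathbf{ik}}$. Hence $|m(t,\xi)-e^{-it\xi}|\ge1/2$ for some $t$ and $1\le\xi\lesssim(cw)^L$. We may assume $\operatorname{rel}(\mathcal N)<\infty$, which forces $\mathcal N_t(0)=0$. Each network is $M$-stabilized for some $M$, so we can let $\delta\to0$ in Lemma A.1. This yields $1/2\le2\xi^s\operatorname{rel}(\mathcal N)$. ∎

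## B Upper Bounds

We first multiply a signal by an adjustable gain, using only biases to set the gain. The construction is a binary counter whose carries are performed continuously.

**Lemma B.1 (Attenuator).** *Let $r\ge1$ be an integer and $\lambda,Z>0$. There are at most $10r$ real numbers $u_i$, with $|u_i|\le1/r$ and $\sum|u_i|\le6$, and continuous functions $\theta_i:[-1,1]\to\mathbb R$, such that*
$$\mathcal A_g(z)=\lambda^{-1}\sum_iu_i\big[\sigma(\lambda z+\theta_i(g))-\sigma(\theta_i(g))\big]$$
*satisfies $|\mathcal A_g(z)-gz|\le(3+4\kappa)2^{-r}|z|$ for $|g|\le1$ and $|z|\le Z$.*

*Proof.* Put $h_\theta(z)=\lambda^{-1}[\sigma(\lambda z+\theta)-\sigma(\theta)]$, so that $|h_\theta(z)|\le\kappa|z|$. Choose $\Theta$ so large that $d=h_\Theta-h_{-\Theta}$ satisfies $|d(z)-z|\le2^{-r}|z|$ for $|z|\le Z$. Consider
$$\mathcal A=-d+2^{1-r}\sum_{j=0}^{r-1}2^j\big(h_{\theta_j^+}-h_{\theta_j^-}\big).$$
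Let $g_k=-1+2^{1-r}k$ for $0\le k<2^r$. At $g=g_k$, set $(\theta_j^+,\theta_j^-)=(\Theta,-\Theta)$ if the $j$-th binary digit of $k$ is $1$, and $(-\Theta,-\Theta)$ otherwise. Then $\mathcal A=g_kd$.

To pass from $g_k$ to $g_{k+1}$, let $j_0$ be the position of the lowest zero digit of $k$. On the first half of the interval, raise $\theta_{j_0}^+$ and all $\theta_j^-$ with $j<j_0$ from $-\Theta$ to $\Theta$, through a common value $\theta$. Since $2^{j_0}-\sum_{j<j_0}2^j=1$, during this move
$$\mathcal A=g_kd+2^{1-r}(h_\theta-h_{-\Theta}).$$
On the second half, move the pairs with $j<j_0$ along the diagonal from $(\Theta,\Theta)$ to $(-\Theta,-\Theta)$. This leaves $\mathcal A$ unchanged and ends at the state for $k+1$. On $[g_{2^r-1},1]$, keep the state fixed. The error bound follows.

The $2r+2$ coefficients of $\mathcal A$ have total modulus at most $6$. Split each coefficient $u$ into $\lceil r|u|\rceil$ equal parts. This gives at most $8r+2\le10r$ terms. ∎

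### B.1 Upper bounds in Theorems 3.1 and 3.3(a)

**Digits applied by the time channels.** Let $p=\lceil c/(2L)\rceil$. Since $1+2L(p-1)\le c$, we can let $\varphi$ contain $1$, $\cos(jp^{\ell-1}t)$ and $\sin(jp^{\ell-1}t)$ for $1\le j<p$ and $1\le\ell\le L$. For $\xi\ge0$, write
$$\xi=\alpha_1(\xi)+\dots+\alpha_L(\xi)+p^L\xi',\qquad\alpha_\ell(\xi)\in p^{\ell-1}\{0,\dots,p-1\},$$
with $\xi'=\lfloor\xi/p^L\rfloor$, and extend each $\alpha_\ell$ as an odd function. Take $W_\ell=0$, and choose $A_\ell$ so that $\varphi(t)^\top A_\ell(\xi)=e^{-it\alpha_\ell(\xi)}$.

**Digits applied by the feature channels.** Put $H=L-1$. Fix an integer $n\ge0$, with $n=0$ if $H=0$, and let $N_k=p^L2^{kH}$. For $1\le k\le n$, *block $k$* is the set $N_{k-1}\le|\xi|<N_k$. For positive $\xi$ in block $k$, expansion of $\xi'$ in base $2^k$ gives
$$p^L\xi'=\gamma_1(\xi)+\dots+\gamma_H(\xi),\qquad\gamma_\ell(\xi)\in p^L2^{k(\ell-1)}\{0,\dots,2^k-1\}.$$

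In layer $\ell\le H$, a *lane* $I$ is the set of frequencies in one block $k$ that share a value $\gamma_I$ of $\gamma_\ell(|\xi|)$. Give each lane its own channels for two attenuators, with gains $\cos\gamma_It$ and $\sin\gamma_It$ and parameters
$$r_k=\lceil sH(n-k+1)\rceil,\qquad\lambda_k=r_k^{-1/q},\qquad Z=\sqrt{2N_n}.$$
The functions $\theta_i$ evaluated at these gains form the bias $\beta_\ell(t)$. The set $I_0=\{|\xi|<N_0\}$ receives two unbiased channels. In layer $L$, the whole set $\{|\xi|<N_n\}$ receives the first two channels, also unbiased.

For $n=0$, width two suffices. For $n\ge1$, the width needed is at most $2+20\sum_{k\le n}2^kr_k\le C_12^n$, where $C_1=C_1(s,L)$. When $H\ge1$, take the largest $n\ge1$ with $C_12^n\le w$, or $n=0$ if there is none. Then $N_n\asymp c^Lw^{L-1}$.

**Weights.** Define a column $\mathsf{in}_\ell(\xi)$ and a row $\mathsf{out}_\ell(\xi)$, supported on the channels assigned to $\xi$ in layer $\ell$.

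- On a lane, $\mathsf{in}_\ell$ has entries $\lambda_k$ for the first attenuator and $-i\operatorname{sgn}(\xi)\lambda_k$ for the second. The row $\mathsf{out}_\ell$ has entries $u_i/\lambda_k$ for both.
- On a pair of unbiased channels, both have entries $(1,-1)$.
- For $|\xi|\ge N_n$, both vanish.

Set $P=\mathbf e_1$, $\mathsf{out}_0=\mathbf e_1^\top$, $R_\ell=\mathsf{in}_\ell\,\mathsf{out}_{\ell-1}$ and $Q=(1,-1,0,\dots,0)$. The norm of $R_\ell(\xi)$ is at most $\sqrt{20}\sqrt{12}$ for $q=2$ and at most $12$ for $q=\infty$. The network is therefore $16$-stabilized.

**Error.** Let $y_\ell=\mathsf{out}_\ell(D)v_\ell$, so that $y_0=a$ and $y_L=\mathcal N_t(a)$. Then $y_\ell=\Phi_\ell(e^{-it\alpha_\ell(D)}y_{\ell-1})$, where $\Phi_L=\Pi_{\{|\xi|<N_n\}}$ and, for $\ell\le H$,
$$\Phi_\ell(y)=\Pi_{I_0}y+\sum_I\Pi_I\big[\mathcal A_{\cos\gamma_It}(\Pi_Iy)+\mathcal A_{\sin\gamma_It}(\mathcal H\Pi_Iy)\big].\tag{4}$$
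Here $\mathcal H$ has symbol $-i\operatorname{sgn}\xi$. The constants $\sigma(\theta_i)$ do not matter, because no lane contains $0$. The projections in (4) are mutually orthogonal and each attenuator is $6\kappa$-Lipschitz. Hence $\Phi_\ell$ is $12\kappa$-Lipschitz on $L^2$.

Let $\Phi^0_\ell$ be (4) with $\mathcal A_g(z)$ replaced by $gz$. On the lane $I$, it has symbol $e^{-it\operatorname{sgn}(\xi)\gamma_I}$. These ideal layers therefore compute $\Pi_{\{|\xi|<N_n\}}S_ta$.

Every ideal intermediate signal $y$ satisfies $|\hat y|\le|\hat a|$. For $\|a\|_s\le1$, the arguments of the attenuators at such a signal are bounded by $Z$. Since $2^{-r_k}\le(N_{k-1}/N_n)^s$, Lemma B.1 gives
$$\|\Phi_\ell(y)-\Phi_\ell^0(y)\|_{L^2}^2\le C\sum_{k=1}^n4^{-r_k}\sum_{\xi\in\text{block }k}|\hat a(\xi)|^2\le CN_n^{-2s}\|a\|_s^2 .$$
Telescoping over the layers and adding the truncation error gives $\operatorname{rel}(\mathcal N)\le CN_n^{-s}$.

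The choice $n=0$ uses no biases and gives the bound $Cc^{-Ls}$. Temporal networks are positional, so the upper bound in Theorem 3.3(a) follows as well. ∎

### B.2 Upper bound in Theorem 3.2

Use the same scheme with $H=L$. Take a single block $p^L\le|\xi|<N=(p\rho)^L$, with digits in base $\rho=\max(1,\lfloor(w-2)/4\rfloor)$. The block is empty if $\rho=1$.

Replace each attenuator by the two-channel map $\lambda^{-1}X_F(\lambda z)$ from (1). Here $F=F(g)\in[-\sqrt2,\sqrt2]$ is the continuous solution of $2\sigma'(F)-1=g$. This map is $2\kappa$-Lipschitz and differs from $gz$ by at most $C\lambda z^2$.

Let $Q$ be the sum of the rows $\mathsf{out}_L$ belonging to the lanes and to $I_0$. In the last layer, the outer projections in (4) are then absent, which leaves the ideal map unchanged. The constants $F/\lambda$ add a continuous function $\beta(t)$ to the output. We cancel it with the biases $(-\beta(t),\beta(t))$ on the two channels of $I_0$.

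The Lipschitz constants of the maps $\Phi_\ell$ are bounded independently of $\lambda$. For small enough $\lambda$, telescoping gives $\operatorname{rel}(\mathcal N)\le2N^{-s}$, and $N\asymp(cw)^L$. ∎

## C Three Layers with Positional Biases

Fix $0<\epsilon<1$ and an integer $N\ge\epsilon^{-1/s}$. For $\|a\|_s\le1$, let $z=\Pi_{\{|\xi|\le N\}}a$. Choose $0=t_0<\dots<t_n=T$ so that $\hat G(\cdot,\xi)$ oscillates by at most $\epsilon$ on each interval, for all $|\xi|\le N$. Let $\chi_j$ be the piecewise linear hat functions of this partition.

Take an odd integer $\rho\ge2/\epsilon^2$, and put
$$k_j=(2N+1)\rho^j,\qquad F(t,x)=\sum_{j=0}^n\chi_j(t)\cos k_jx,\qquad g_t=\operatorname{sgn}F(t,\cdot).$$
Every integer is uniquely $\eta+\xi$ with $\eta\in k_0\mathbb Z$ and $|\xi|\le N$. Define
$$\mathcal R(\eta+\xi)=\hat G(t_j,\xi)\quad\text{if }k_j\le|\eta|<k_{j+1}\text{ and }0\le j\le n,$$
and let $\mathcal R=0$ elsewhere.

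**Lemma C.1 (Carrier).** *For all $t$, $\|g_t\,\mathcal R(D)(g_tz)-\hat G(t,D)z\|_{L^2}\le3\epsilon$.*

*Proof.* Let $t\in[t_j,t_{j+1}]$. Then $F(t,\cdot)$ is a nonzero trigonometric polynomial of degree at most $k_{j+1}$. So $g_t=\pm1$ almost everywhere, with at most $2k_{j+1}$ sign changes. Since $g_t(x+\pi/k_j)=-g_t(x)$, its spectrum consists of odd multiples of $k_j$. For $h>0$,
$$\sum_\eta2(1-\cos\eta h)|\hat g_t(\eta)|^2=\|g_t(\cdot+h)-g_t\|_{L^2}^2\le4k_{j+1}h/\pi .$$
Averaging over $0\le h\le2/k_{j+2}$ gives $\sum_{|\eta|\ge k_{j+2}}|\hat g_t(\eta)|^2\le4/(\pi\rho)\le\epsilon^2$.

Multiplication by $g_t$ is an isometry, so the square of the norm in the lemma equals
$$\sum_{\eta,\xi}|\hat g_t(\eta)|^2|\hat z(\xi)|^2\,|\mathcal R(\eta+\xi)-\hat G(t,\xi)|^2 .$$
The terms with $k_j\le|\eta|<k_{j+2}$ contribute at most $\epsilon^2$. The others contribute at most $4\epsilon^2$. ∎

A single channel can generate the carrier. Let $\Pi$ project onto $1\le|\xi|\le k_n$.

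**Lemma C.2 (Clock).** *For every $\delta>0$, there are $\gamma>0$ and a continuous $b:\mathbb T\to\mathbb R$ with $|\gamma^{-1}\Pi(t+b)_+-F|\le\delta$ on $[0,T]\times\mathbb T$.*

*Proof.* Put $\tau_0=-1$ and $\tau_i=t_{i-1}$ for $1\le i\le n$. Since $F$ is piecewise linear in $t$, we have $F=\sum_{i=0}^nf_i(x)(t-\tau_i)_+$, where the $f_i$ are real and $\Pi f_i=f_i$. Choose $\gamma$ so small that each $p_i=\frac1{2(n+1)}+\gamma f_i$ takes values in $[0,\frac1{n+1}]$.

Cut $\mathbb T$ into equal arcs. On the arc starting at $x_0$, let $b=-\tau_i$ on a fraction $p_i(x_0)$ of the arc, for each $i$, and let $b=-T$ on the rest. With $E_i=\{b=-\tau_i\}$,
$$(t+b)_+=\sum_i(t-\tau_i)_+\mathbf 1_{E_i}.$$
As the arcs shrink, each Fourier coefficient of $\mathbf 1_{E_i}$ tends to that of $p_i$. Hence $\Pi\mathbf 1_{E_i}\to\gamma f_i$ uniformly. Finally, $|\Pi(t+b)_+-\Pi(t+b')_+|\le2k_n\|b-b'\|_{L^1}$, so we may replace $b$ by a continuous function. ∎

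*Proof of Theorem 3.3(b).* Let $\zeta=\sigma(\Lambda t+\Lambda b(x))$ and $\tilde F=\Pi\zeta$. Since $|\sigma(y)-y_+|\le1$, we have $|\tilde F/(\gamma\Lambda)-F|\le2\delta$ for large $\Lambda$. Outside the set $\{x:|F(t,x)|\le3\delta\}$, the function $\tilde F$ therefore has sign $g_t$ and modulus at least $\gamma\Lambda\delta$.

The measure of this set tends to $0$ with $\delta$, uniformly in $t$. This follows from compactness of $[0,T]$, because $F$ is continuous and each $F(t,\cdot)$ has finitely many zeros. By the properties of (1), we can choose $\delta$ and then $\Lambda$ so that, for all $t$,
$$\|X_{\tilde F}(y)-g_ty\|_{L^2}\le\epsilon\quad\text{whenever }\|y\|_{L^\infty}\le\sqrt{2k_{n+1}}.\tag{5}$$

With $y=\mathcal R(D)X_{\tilde F}(z)$, take the states
$$
\begin{aligned}
v_1&=\big(\sigma(z),\ \sigma(-z),\ \zeta,\ 0\big),\\
v_2&=\big(\sigma(z+\tilde F),\ \sigma(z-\tilde F),\ \zeta,\ 0\big),\\
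v_3&=\big(\sigma(y+\tilde F),\ \sigma(y-\tilde F),\ \sigma(\tilde F),\ \sigma(-\tilde F)\big).
\end{aligned}
$$
They are realized by $P=\mathbf e_1$, the bias $\Lambda t+\Lambda b(x)$ on channel three of the first two layers, and symbols with these nonzero rows:
$$
K_1:\ (\pm\mathbf 1_{|\xi|\le N},0,0,0),\qquad K_2:\ (1,-1,\pm\Pi,0),
$$
$$
K_3:\ \big(\mathcal R,-\mathcal R,(\pm1-\mathcal R)\Pi,0\big)\ \text{ and }\ (0,0,\pm\Pi,0).
$$
Let $Q=(1,-1,-1,1)$. All these matrices have absolute row sums and Frobenius norm at most $4$.

The output is $X_{\tilde F}\big(\mathcal R(D)X_{\tilde F}(z)\big)$. Both $z$ and $\mathcal R(D)(g_tz)$ have $L^2$ norm at most $1$ and degree less than $k_{n+1}$, so (5) applies to them. Together with Lemma C.1 and the truncation error, this bounds the total error by $(2\kappa+5)\epsilon$. Rescaling $\epsilon$ proves the case $L=3$.

To add a layer, use a pointwise weight with rows $\pm Q$ and the new projection $(1,-1,0,0)$. This preserves the output and the norm bounds. ∎

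## D Proofs of the Applications

*Proof of Corollary 4.1.* For $\xi>k_{\max}$, the function $m(\cdot,\xi)$ does not depend on $\xi$. The second case of Lemma A.3 thus applies with $\Gamma=k_{\max}+1$. The proof of the lower bound in Theorem 3.1 then shows that $\operatorname{err}\le\epsilon$ forces $k_{\max}+1\gtrsim N$.

Theorem 3.1 also forces $c^Lw^{L-1}\gtrsim N$. In general $c^Lw^{L-1}\le(w^2+c)^{(3L-1)/2}$, and for $c=1$ we get $w^2\gtrsim N^{2/(L-1)}$. This proves both lower bounds.

The construction in Appendix B.1 has $k_{\max}\lesssim c^Lw^{L-1}$. It attains the first bound with $c\asymp w^2\asymp N^{2/(3L-1)}$, and the second with $c=1$ and $w\asymp N^{1/(L-1)}$. ∎

*Proof of Proposition 4.2.* For $\tau\in[0,T/2]$, set $\mathcal N'_\tau(a)=\mathcal N_T(\tau/T+a)$. This is an $M$-stabilized temporal network in the variable $\tau$, with one time channel. Indeed, its weights are frozen at $T$, and the constant $\tau/T$ enters the first bias. Lemmas A.2 and A.3 give $N\asymp w^{L-1}$, $\tau$ and $1\le\xi\le N$ such that its linearized symbol satisfies $|m(\tau,\xi)-e^{-i\tau\xi}|\ge1/2$.

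Let $U$ solve Burgers' equation with initial condition $\delta\cos\xi x$. By Galilean invariance,
$$\mathcal B_T(\tau/T+\delta\cos\xi x)=\tau/T+U(T,\cdot-\tau).$$
The energy inequality gives $\|U(t)\|_{L^2}\le\delta$. Since $\partial_t\hat U(\xi)=-\nu\xi^2\hat U(\xi)-\frac{i\xi}2\widehat{U^2}(\xi)$, it follows that
$$|\hat U(T,\xi)-\delta/2|\le T(\nu N^2\delta+N\delta^2).$$
By Lemma A.1, the $\xi$-th Fourier coefficient of $\mathcal N'_\tau(\delta\cos\xi x)$ is within $C\delta^2$ of $\delta m(\tau,\xi)/2$. The error on this input is therefore at least
$$\delta/4-C\delta^2-T\nu N^2\delta-TN\delta^2 .$$

Take $\delta=\delta_0N^{-s}$, with $\delta_0=\min(1,1/(16(C+T)))$. The input then lies in the unit ball of $H^s$, and $N\delta\le\delta_0$ because $s\ge1$. For small $c_0$, the hypothesis on $w$ gives $T\nu N^2\le1/16$. The error is then at least $\delta/8$, which proves the claim after decreasing $c_0$. ∎
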